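# On Correctness of Automatic Differentiation: One Equation per Piece

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autodiff systems are routinely run on programs that branch or call non-differentiable primitives. Lee, Yu, Rival, and Yang justified this practice for primitives that are piecewise analytic under analytic partition (PAP). They proved that autodiff computes an intensional derivative of the program, and that this equals the standard derivative almost everywhere. We give a short, self-contained proof of their theorem in its full generality. We first show that PAP functions can be described without inequalities: each piece is selected by a single analytic equation on an open set. Such pieces compose by adding squares, so the claim about autodiff takes one induction with one non-trivial case. The almost-everywhere claim, for derivatives of every order, then follows from one application of Fubini's theorem.

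## 1 Introduction

Automatic differentiation (autodiff) differentiates a program by applying the chain rule to the operations that it executes [3]. The hypotheses of the chain rule often fail in machine learning, where programs contain conditionals and functions such as ReLU. The output can then be wrong, even when the program denotes a differentiable function.

Lee et al. [6] showed that such errors are rare. They introduced PAP functions and intensional derivatives, and proved that autodiff computes an intensional derivative of every program built from PAP primitives and conditionals [6, Theorem 12]. They also proved that the standard derivative exists, and equals this output, at almost every input [6, Corollary 13]. Their argument develops a calculus of piecewise representations, together with a theory of "subinteriors" for partitions defined by analytic inequalities. How much of this is necessary?

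In this paper, we show that both can be dropped once the pieces are described differently. For us, a piece is a pair $\langle g,h\rangle$ of analytic functions on an open set, read as "return $h(x)$ if $g(x)=0$". Running $\langle g,h\rangle$ and then $\langle g',h'\rangle$ is again a piece:

$$\big\langle\, g^2+(g'\circ h)^2,\ \ h'\circ h\,\big\rangle .$$

Thus a whole execution path is selected by one equation, however many tests lie on it. It remains to see that almost every solution of an analytic equation has a neighbourhood consisting of solutions. The results that we obtain are those of [6]. Our contribution is the proof, which uses none of their lemmas and no external theorem about zero sets.

We write $[n]=\{1,\ldots,n\}$, and $Df$ for the standard derivative. A set is *null* if its Lebesgue measure is zero. Partitions may have empty blocks. An *analytic function* has an open domain in some $\mathbb R^n$, possibly empty or disconnected, and equals its Taylor series near each point. For real-valued $g$, we put $Z(g)=\{x\in\operatorname{dom}g\mid g(x)=0\}$. Besides the ordinary chain rule, we use two textbook facts:

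- Sums, products, compositions, and partial derivatives of analytic functions are analytic on the open sets where they are defined [5, §2.2].
- A Borel set is null if it meets every line parallel to a given axis in a countable set (Fubini's theorem).

## 2 Challenges

Two false claims show what a proof has to do. Neither counterexample is needed in the proofs.

**Claim 1.** *For almost every input, a program calls its primitives only at points where they are differentiable.*

In $\mathrm{relu}(\mathrm{relu}(x))$, the outer call receives $0$ for every $x\le 0$. So *ties*, where a tested quantity is exactly zero, cannot be discarded as rare.

**Claim 2.** *A program built from conditionals and $C^\infty$ primitives is differentiable almost everywhere.*

Let $K\subseteq\mathbb R$ be closed, nowhere dense, and of positive measure, and let $\varphi\ge0$ be a $C^\infty$ function that vanishes exactly on $K$. The program that returns $1$ if $\varphi(x)>0$, and $0$ otherwise, is discontinuous at every point of $K$.

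Ties are frequent in both examples. In the first, almost every tie survives small changes of the input. In the second, none does. A strict inequality between continuous functions always survives. This suggests keeping track of ties only, and leaving strict inequalities inside the open domains of the pieces.

## 3 PAP Function and Guarded Representation

We recall the definitions of [6]. Let $\mathcal X\subseteq\mathbb R^n$ be any set, and let $f:\mathcal X\to\mathbb R^m$.

**Definition 1 (Analytic Set).** A set $A\subseteq\mathbb R^n$ is **analytic** if there are real-valued analytic functions $p_1,\ldots,p_J,q_1,\ldots,q_L$ such that $A$ is the set of points $x$ where all of them are defined and

$$p_j(x)>0\quad(j\in[J]),\qquad q_l(x)\le 0\quad(l\in[L]).$$

**Definition 2 (PAP Function and Intensional Derivative).** A **PAP representation** of $f$ is a countable family $\{\langle A^i,f^i\rangle\}_i$ in which the $A^i$ are analytic sets that partition $\mathcal X$, and each $f^i$ is an analytic function that is defined and equal to $f$ on $A^i$. We call $f$ **PAP** if it has such a representation. The function on $\mathcal X$ that equals $Df^i$ on each $A^i$ is then an **intensional derivative** of $f$. We write $\partial_\bullet f$ for the set of intensional derivatives given by all PAP representations of $f$. For higher orders,

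$$\partial_\bullet^0f=\{f\},\qquad \partial_\bullet^{k+1}f=\bigcup_{d\in\partial_\bullet^kf}\partial_\bullet d .$$

An intensional derivative is itself PAP, with representation $\{\langle A^i,Df^i\rangle\}_i$. So a PAP function has intensional derivatives of every order.

We will work with the following description instead.

**Definition 3 (Guarded Representation).** A **piece** is a pair $\langle g,h\rangle$ of analytic functions with the same domain, where the **guard** $g$ is real-valued. The piece is **active** at $x$ if $x\in Z(g)$. For $\mathit{df}:\mathcal X\to\mathbb R^{m\times n}$, a **guarded representation** of $\langle f,\mathit{df}\rangle$ is a countable family of pieces $\langle g,h\rangle$ such that the sets $Z(g)$ partition $\mathcal X$, and

$$h=f\quad\text{and}\quad Dh=\mathit{df}\qquad\text{on } Z(g).$$

For instance, ReLU with derivative $0$ at the origin has three pieces: $\langle 0,x\rangle$ on $(0,\infty)$, $\langle 0,0\rangle$ on $(-\infty,0)$, and $\langle x,0\rangle$ on $\mathbb R$.

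**Proposition 1.** *We have $\mathit{df}\in\partial_\bullet f$ if and only if $\langle f,\mathit{df}\rangle$ has a guarded representation.*

*Proof.* The set $Z(g)$ is defined by $1>0$ and $g^2\le0$, so it is analytic. Hence a guarded representation gives a PAP representation $\{\langle Z(g),h\rangle\}$ whose intensional derivative is $\mathit{df}$.

Conversely, let $\langle A,h\rangle$ be a member of a PAP representation that gives $\mathit{df}$, with $A$ as in Definition 1. For each $S\subseteq[L]$, form the piece

$$\Big\langle\sum_{l\in S}q_l^2,\ h\Big\rangle$$

on the open set where $h$ and all the $p_j$ and $q_l$ are defined, every $p_j$ is positive, and $q_l<0$ for every $l\notin S$. This piece is active at $x$ exactly when $x\in A$ and $S=\{l\mid q_l(x)=0\}$. So the zero sets of these $2^L$ guards partition $A$. Doing this for every member gives a guarded representation. ∎

The next lemma contains all the analysis that we need.

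**Lemma 2.** *A real-valued analytic function $g$ vanishes on a neighbourhood of almost every point of $Z(g)$.*

*Proof.* Let $u$ be $g$ or one of its partial derivatives of any order, and let $j\in[n]$. Consider the Borel set

$$E_{u,j}=\{x\in\operatorname{dom}g\mid u(x)=0,\ \partial_ju(x)\ne0\}.$$

A zero of a one-variable function is isolated if the derivative there is non-zero. So $E_{u,j}$ meets each line parallel to the $j$-th axis in a discrete, hence countable, set. By Fubini's theorem, $E_{u,j}$ is null.

Suppose that $x\in Z(g)$ lies in none of these countably many null sets. Then $u(x)=0$ implies $\partial_ju(x)=0$, for all $u$ and $j$. Starting from $g(x)=0$, we find that the whole Taylor series of $g$ at $x$ is zero. Thus $g$ vanishes near $x$. ∎

**Proposition 3.** *Let $k\ge1$ and $\mathit{df}^k\in\partial_\bullet^kf$. There is a set $U\subseteq\mathcal X$, open in $\mathbb R^n$ and with $\mathcal X\setminus U$ null, on which the standard derivative $D^kf$ exists and equals $\mathit{df}^k$.*

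*Proof.* For $k=1$, take a guarded representation of $\langle f,\mathit{df}^1\rangle$, and let $U$ be the union of the interiors of its sets $Z(g)$. There are countably many pieces, so $\mathcal X\setminus U$ is null by Lemma 2. On the interior of $Z(g)$ we have $f=h$, and therefore $Df=Dh=\mathit{df}^1$.

For general $k$, choose $d_0=f,\,d_1,\ldots,d_k=\mathit{df}^k$ with $d_{j+1}\in\partial_\bullet d_j$. Apply the case $k=1$ to each consecutive pair, and let $U$ be the intersection of the $k$ resulting sets. Then $U$ is open, $\mathcal X\setminus U$ is null, and $Dd_j=d_{j+1}$ on $U$ for all $j<k$. Hence $D^kf=d_k$ on $U$. ∎

## 4 Correctness of Autodiff Systems

The programs of [6] have real inputs $x_1,\ldots,x_N$ and the grammar

$$e::=c\mid x_i\mid\bar{\mathtt f}(e_1,\ldots,e_n)\mid\mathtt{if}\ (e_1>0)\ e_2\ e_3 .$$

Here $c\in\mathbb R$, and each symbol $\bar{\mathtt f}$ denotes a PAP function $\mathtt f:\mathbb R^n\to\mathbb R$. An autodiff system supplies a function $\widetilde D\mathtt f:\mathbb R^n\to\mathbb R^{1\times n}$ for each primitive. The value $[\![e]\!]:\mathbb R^N\to\mathbb R$ and the symbolic derivative $[\![e]\!]^\nabla:\mathbb R^N\to\mathbb R^{1\times N}$ are defined at $v\in\mathbb R^N$ as follows:

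| $e$ | $[\![e]\!]v$ | $[\![e]\!]^\nabla v$ |
|---|---|---|
| $c$ | $c$ | the zero row |
| $x_i$ | $v_i$ | the $i$-th unit row |
| $\bar{\mathtt f}(e_1,\ldots,e_n)$ | $\mathtt f(y)$ | $\widetilde D\mathtt f(y)\cdot M$ |
| $\mathtt{if}\ (e_1>0)\ e_2\ e_3$, when $[\![e_1]\!]v>0$ | $[\![e_2]\!]v$ | $[\![e_2]\!]^\nabla v$ |
| $\mathtt{if}\ (e_1>0)\ e_2\ e_3$, when $[\![e_1]\!]v\le0$ | $[\![e_3]\!]v$ | $[\![e_3]\!]^\nabla v$ |

In the third line, $y=\langle[\![e_1]\!]v,\ldots,[\![e_n]\!]v\rangle$, and $M$ is the $n\times N$ matrix with rows $[\![e_1]\!]^\nabla v,\ldots,[\![e_n]\!]^\nabla v$.

Lee et al. place two requirements on the system.

- **(R1)** Every primitive satisfies $\widetilde D\mathtt f\in\partial_\bullet\mathtt f$.
- **(R2)** Given $e$ and $v$, forward mode with tangent $w\in\mathbb R^N$ returns $([\![e]\!]^\nabla v)\cdot w$, and reverse mode with cotangent $u\in\mathbb R$ returns $u\cdot([\![e]\!]^\nabla v)$.

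**Theorem 4** ([6, Proposition 11 and Theorem 12])**.** *Assume (R1). For every program $e$, the function $[\![e]\!]$ is PAP and $[\![e]\!]^\nabla\in\partial_\bullet[\![e]\!]$.*

*Proof.* We first remove conditionals. Add a primitive $\mathtt{cond}:\mathbb R^3\to\mathbb R$. At $\langle a,b,c\rangle$, its value and supplied derivative are $b$ and $[0\ 1\ 0]$ if $a>0$, and $c$ and $[0\ 0\ 1]$ if $a\le0$. These two cases form a PAP representation, so (R1) still holds. Both semantics are total, so replacing $\mathtt{if}\ (e_1>0)\ e_2\ e_3$ by $\overline{\mathtt{cond}}(e_1,e_2,e_3)$ changes neither of them.

By Proposition 1, it suffices to find a guarded representation of $\langle[\![e]\!],[\![e]\!]^\nabla\rangle$ for each conditional-free $e$. We use induction on $e$. For a constant or a variable, take the single piece $\langle0,[\![e]\!]\rangle$ on $\mathbb R^N$.

Let $e=\bar{\mathtt f}(e_1,\ldots,e_n)$. Fix a guarded representation of $\langle\mathtt f,\widetilde D\mathtt f\rangle$, using (R1) and Proposition 1, and one for each $e_k$, using the induction hypothesis. Choose a piece $\langle g_0,h_0\rangle$ for $\mathtt f$ and a piece $\langle g_k,h_k\rangle$ for each $e_k$. Put $H=\langle h_1,\ldots,h_n\rangle$, defined where all its components are. On the open set $H^{-1}(\operatorname{dom}h_0)$, form the piece

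$$\langle g,h\rangle=\big\langle\,g_1^2+\cdots+g_n^2+(g_0\circ H)^2,\ \ h_0\circ H\,\big\rangle. \tag{1}$$

There are countably many choices. We check that the resulting pieces form a guarded representation for $e$.

Fix $v\in\mathbb R^N$, with $y$ and $M$ as above. The piece (1) is active at $v$ if and only if

- (a) $\langle g_k,h_k\rangle$ is active at $v$ for every $k\in[n]$, and
- (b) $\langle g_0,h_0\rangle$ is active at $H(v)$.

Exactly one choice of pieces for $e_1,\ldots,e_n$ satisfies (a), and it gives $H(v)=y$ and $DH(v)=M$. Exactly one piece for $\mathtt f$ then satisfies (b), and it gives $h_0(y)=\mathtt f(y)$ and $Dh_0(y)=\widetilde D\mathtt f(y)$. So exactly one choice makes (1) active at $v$. For this choice, the ordinary chain rule yields

$$h(v)=\mathtt f(y)=[\![e]\!]v,\qquad Dh(v)=Dh_0(y)\cdot DH(v)=\widetilde D\mathtt f(y)\cdot M=[\![e]\!]^\nabla v .$$

This completes the induction. ∎

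**Corollary 5** ([6, Corollary 13])**.** *Assume (R1) and (R2). For every program $e$, there is $\mathit{df}\in\partial_\bullet[\![e]\!]$ such that, at every input $v$, the system returns $\mathit{df}(v)\cdot w$ in forward mode and $u\cdot\mathit{df}(v)$ in reverse mode. For all $v$ outside a closed null set, $[\![e]\!]$ is differentiable at $v$, and these outputs are $D[\![e]\!](v)\cdot w$ and $u\cdot D[\![e]\!](v)$.*

*Proof.* Take $\mathit{df}=[\![e]\!]^\nabla$. The first claim follows from Theorem 4 and (R2), and the second from Proposition 3 with $k=1$. ∎

**Remark 1 (Ties in an Example).** Apply (1) to $\mathrm{relu}(\mathrm{relu}(x))$, with the pieces of ReLU from §3. Three choices have a non-empty domain. They give $\langle0,x\rangle$ on $(0,\infty)$, $\langle0,0\rangle$ on $(-\infty,0)$, and $\langle x^2,0\rangle$ on $\mathbb R$. The ties on $(-\infty,0)$ that refuted Claim 1 appear as a guard that is identically zero, and need no separate treatment. The only input excluded by Proposition 3 is $0$.

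## 5 Related Work and Discussion

The closest proof is the original one of Lee et al. [6], whose measure argument extends one of Zhou et al. [12]. We keep their overall plan of composing pieces along the program and differentiating in the interior of each piece. Our proof saves work in three places.

First, their proof uses three constructions on representations (composition, tupling, and conditional composition), a chain rule for intensional derivatives, and two inductions over programs [6, Propositions 9–11 and Theorem 12]. Ours uses formula (1) and one induction.

Second, they obtain the null set through subinteriors and subanalytic partitions [6, Appendix B.2]. This involves splitting the domain of each non-strict constraint into connected components, replacing the constraints that vanish on a whole component, and invoking the theorem on zero sets of analytic functions [10]. A piece with one guard needs only Lemma 2, in which connectedness plays no role.

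Third, their higher-order result takes five further lemmas and a refinement operation on representations [6, Proposition 8 and Appendix B.4]. In Proposition 3, it is a finite intersection of open sets.

Later work extends the theorem to richer languages, which we do not treat. Lew et al. [7] and Huot et al. [4] handle recursion and higher-order functions using $\omega$PAP spaces and logical relations; see also Lucatelli Nunes and Vákár [8]. They pass from intensional to standard derivatives through the almost-everywhere agreement reproved in Proposition 3. Mazza and Pagani [9] prove almost-everywhere correctness for PCF by operational methods, and trace results of this kind to the 1976 thesis of Joss. The interior points of our sets $Z(g)$ play the role of their stable points. They also describe the zero set of a program as the union of an open set and a negligible set, which is the form of Lemma 2. Bolte and Pauwels [1] place branching inside the primitives, as we do with $\mathtt{cond}$. Their results, and those of Després [2] and Traoré [11] on piecewise smooth functions, assume continuity and finitely many pieces. The theorem proved here assumes neither.

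Our individual tools are known. Huot et al. [4, Definition II.2] already absorb the strict inequalities of Definition 1 into an open domain, while keeping a finite system of non-strict ones. Splitting by signs, and merging equations into a sum of squares, are standard in real algebraic geometry. The proof of Lemma 2 is a local form of Mityagin's argument [10], with Fubini's theorem in place of the implicit function theorem. Its first step is the smooth case of Stampacchia's lemma, which is also used in [11]. What we have not seen elsewhere is the reduction of PAP representations to one equation per piece, and its use as the single invariant behind both halves of the theorem.

## Broader Impact

This paper reproves a known guarantee and proposes no change to autodiff systems. A shorter proof may make the guarantee easier to teach and to check in a proof assistant.
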